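# Safe Control with Polynomial Policies: Tight Regret Rates for Every Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite programming yields the linear policy of least dynamic regret under hard safety constraints. We determine how far nonlinear feedback can improve the dependence of this regret on the horizon $T$. Regret is measured per unit of disturbance energy, and nonlinearity by the degree $d$ of the policy as a polynomial in the disturbances. We exhibit a fixed two-state system with tight polytopic constraints on which the best safe linear policy has regret $\Theta(T)$, while a saturated state feedback has regret at most $12$. For every fixed $d$, the best safe policy of degree $d$ has regret $\Theta(T^{1/\lceil d/2\rceil})$. We then consider uniformly scaled problems that have stagewise constraints, admit a safe linear policy, and have disturbance sets defined by $p$ centered quadratic inequalities. Over this class, the worst-case rate for fixed $d$ is $\Theta(T^{1/\lceil d/(2p)\rceil})$, and degree $O(\sqrt{\log T}\,\log\log T)$ suffices for horizon-independent regret. On the two-state system, degree $\Omega(\sqrt{\log T\,\log\log T})$ is necessary.

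## 1. Introduction

The $\mathcal H_2$ and $\mathcal H_\infty$ criteria judge a controller by its average and its worst-case cost. Regret-optimal control instead compares it with a clairvoyant controller that knows all disturbances in advance. For unconstrained linear systems with quadratic costs, the least regret per unit of disturbance energy is attained by a linear policy (Goel and Hassibi, 2020; Sabag et al., 2021).

Martin et al. (2022) added hard constraints on states and inputs. Assuming that some linear policy is safe, they computed the safe linear policy of least regret by a semidefinite program (SDP). Related programs handle ellipsoidal disturbance sets (Didier et al., 2022) and partial observations (Zhou and Tzoumas, 2022). These results leave open how the optimal value grows with the horizon, and how much of that growth is due to linearity. Receding horizon schemes attain bounded $\ell_2$ gain (Goulart et al., 2009) and bounded regret (Martin et al., 2023), but require that the state can be steered robustly into a suitable terminal set.

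Nonlinear feedback is known to help in neighboring problems, including $\mathcal L_1$ control (Stoorvogel, 1995), two-stage robust optimization (Bertsimas and Goyal, 2012), and constrained stochastic control (Yu and Ho, 2020). Bertsimas et al. (2010) proved that affine policies are optimal for a class of scalar multistage problems and gave counterexamples beyond it. They then proposed polynomial disturbance feedback of increasing degree as a systematic improvement (Bertsimas et al., 2011). We are not aware of earlier matching upper and lower bounds on regret in terms of the degree and the horizon.

In this paper, we prove such bounds. Under Assumptions 1 and 2 below, any safe linear policy can be converted into a safe policy of degree $d$ with regret $O(T^{1/\lceil d/(2p)\rceil})$. The conversion needs no terminal set and no relaxation of the constraints, and the exponent is optimal for every $d$ and $p$ (Theorem 3). The worst-case degree needed for bounded regret is $(\log T)^{1/2+o(1)}$ (Theorem 5), far below the order $\log T$ that the fixed-degree rate suggests. Finally, we find the exact rate for every fixed degree on a two-state instance of the problem of Martin et al. (2022) (Theorem 7). On this instance, their SDP loses a factor of order $T$.

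Our approach is a reduction, in both directions, between safe control and polynomial approximation of the Boolean AND function. We use the degree bounds of Buhrman et al. (1999) and the standard technique of multiplying dual polynomials; see Bun and Thaler (2022). Our controller repeatedly re-expresses the state as the response of a linear policy to a fictitious disturbance history. Related ideas appear in Shamma (1993) and Yu and Ho (2020).

## 2. Problem Statement and Preliminaries

We consider a known system over a horizon $T\ge4$, and index the disturbances so that
$$x_0=w_0,\qquad x_{t+1}=A_tx_t+B_tu_t+w_{t+1}.$$
Bold letters stack signals over $t=0,\dots,T-1$. The norm $\|\cdot\|$ is Euclidean, and logarithms are in base two. For $\mathcal Q\succeq0$ and $\mathcal R\succ0$, let
$$\operatorname{cost}(\mathbf w,\mathbf u)=\mathbf x^\top\mathcal Q\mathbf x+\mathbf u^\top\mathcal R\mathbf u,\qquad \operatorname{cost}^\star(\mathbf w)=\min_{\mathbf u}\operatorname{cost}(\mathbf w,\mathbf u).$$

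A *policy* $\pi$ sets $u_t=\pi_t(w_0,\dots,w_t)$. It can be implemented from state measurements, which reveal the past disturbances. It has *degree* at most $d$ if every entry of every $\pi_t$ is a polynomial of total degree at most $d$. It is *safe* if
$$(x_t,u_t)\in Z_t\quad\text{for all } t\text{ and all }\mathbf w\in\mathbb W=W_0\times\dots\times W_{T-1}.$$
We define
$$\operatorname{regret}(\pi)=\sup_{\mathbf w\in\mathbb W\setminus\{0\}}\frac{\operatorname{cost}(\mathbf w,\pi(\mathbf w))-\operatorname{cost}^\star(\mathbf w)}{\|\mathbf w\|^2}.\tag{1}$$
For an integer $d\ge1$, let $r_d(T)$ be the infimum of (1) over safe policies of degree at most $d$.

**Assumption 1.** A safe linear policy exists.

**Assumption 2.** There are an integer $p\ge1$ and a constant $\kappa\ge1$ such that $\mathcal Q,\mathcal R\preceq\kappa I$ and, for every $t$:

- $W_t=\{w: w^\top S_{t,i}w\le1,\ i=1,\dots,p\}$ for some matrices $S_{t,i}\succeq0$;
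- $W_t$ contains the centered ball of radius $1/\kappa$;
- $Z_t$ is contained in the centered ball of radius $\kappa$.

Assumption 1 is that of Martin et al. (2022). Assumption 2 fixes the scale of the problem, so that different horizons can be compared. It covers ellipsoids ($p=1$) and symmetric polytopes with $2p$ facets.

**Remark.** For a linear policy, homogeneity shows that (1) equals the maximum regret over $\|\mathbf w\|\le1$, which is the objective of Martin et al. (2022). For nonlinear policies the two notions differ, and our lower bounds concern (1). This is the notion that gives a guarantee of the form $\gamma\|\mathbf w\|^2$ for every admissible disturbance, as in Goel and Hassibi (2020) and Martin et al. (2023).

### 2.1 System Level Synthesis

The closed-loop responses $x_t=\sum_{k\le t}\Phi^x_{t,k}w_k$ and $u_t=\sum_{k\le t}\Phi^u_{t,k}w_k$ of a linear policy satisfy (Wang et al., 2019)
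$$\Phi^x_{t,t}=I,\qquad \Phi^x_{t+1,k}=A_t\Phi^x_{t,k}+B_t\Phi^u_{t,k}\quad(k\le t).\tag{2}$$
Fix a safe linear policy, and let $\Phi_{t,k}$ stack $\Phi^x_{t,k}$ and $\Phi^u_{t,k}$. Safety and $\Phi^x_{t,t}=I$ imply that $W_t$ is bounded. Hence $W_t$ is the unit ball of the norm $|w|_t=\max_i(w^\top S_{t,i}w)^{1/2}$, and $|w|_t\le\kappa\|w\|$. By safety and homogeneity, all vectors $\omega_0,\dots,\omega_t$ satisfy
$$\Big\|\sum_{k\le t}\Phi_{t,k}\omega_k\Big\|\le\kappa\max_{k\le t}|\omega_k|_k.\tag{3}$$
We omit the index of $|\cdot|_k$ when it equals the subscript of the argument.

### 2.2 Approximate Degree

The function $\mathrm{AND}_n:\{0,1\}^n\to\{0,1\}$ equals one only at the all-ones vector $\mathbf 1$. We use the following result in Section 3.3.

**Fact** (Buhrman et al., 1999; see de Wolf, 2008, Theorem 1). *There are absolute constants $c_0,C_0>0$ with the following property. For all integers $2\le k\le n$, the least degree of a real polynomial that is within $2^{-k}$ of $\mathrm{AND}_n$ at every point of $\{0,1\}^n$ lies between $c_0\sqrt{nk}$ and $C_0\sqrt{nk}$.*

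## 3. Proposed Methodology

We first show that a safe policy with small regret yields a low-degree approximation of a Boolean function. We then build safe policies from polynomials, and combine the two directions.

### 3.1 The Blocking Adversary

Let $p\ge1$ and $q\in\{1,2\}$. Denote the coordinates of $w\in\mathbb R^{p+1}$ by $w^{(0)},\dots,w^{(p)}$ and the standard basis by $e_0,\dots,e_p$. Define
$$W=\{w:|w^{(0)}|^q+|w^{(i)}|^q\le1,\ i=1,\dots,p\},\qquad X=W+[-1,1]e_0.$$
The instance $\mathcal I_{p,q}$ has $A_t=B_t=I$, $\mathcal Q=\mathcal R=I$, and
$$Z_t=X\times W,\qquad W_0=\operatorname{diag}(2,1,\dots,1)\,W,\qquad W_t=W\quad(t\ge1).$$
The constraints are tight: the actuator has exactly the authority of the disturbance.

Assumption 1 holds, because the policy $u_0=-\operatorname{diag}(\frac12,1,\dots,1)w_0$, $u_t=-w_t$ keeps $u_t\in W$ and $x_t+u_t=\frac12w_0^{(0)}e_0$. The instance $\mathcal I_{p,2}$ satisfies Assumption 2 with $p$ inequalities and $\kappa=p+2$. The polytopic instance $\mathcal I_{1,1}$ satisfies it with two inequalities and $\kappa=3$. In every instance, the input $u_t=-x_t$ shows that
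$$\operatorname{cost}^\star(\mathbf w)\le2\|\mathbf w\|^2.\tag{4}$$

By saturating the actuator, the adversary can stop the controller from removing an offset along $e_0$. Doing so on $m$ separate time scales gives the following reduction.

**Lemma 1.** *Let $\pi$ be a safe policy for $\mathcal I_{p,q}$ of degree at most $d$, and let $\Gamma\ge\operatorname{regret}(\pi)+2$. Suppose that $\eta_1,\dots,\eta_m\in(0,1]$ satisfy*
$$T\ge4\prod_{j=1}^m\frac{2p\Gamma}{\eta_j^2}.\tag{5}$$
*Then there is a multilinear polynomial $g$ of degree at most $(d-1)/2$ such that, for all $y=(y_1,\dots,y_m)\in(\{0,1\}^p)^m$:*

- *$g(y)=1$ if every $y_j$ is nonzero;*
- *$|g(y)|\le\eta_j$ if $j$ is the last index with $y_j=0$.*

*Proof.* Let $t\le T-2$. After $u_t$ is chosen, $w_{t+1}$ can be any of the vectors $\pm e_i$. Points of $X$ satisfy $|x^{(0)}|\le2$ and $|x^{(i)}|\le1$ for $i\ge1$. Safety therefore forces $x_t+u_t=z_te_0$ with $|z_t|\le1$, and $z_t$ is a polynomial of degree at most $d$ in $w_0,\dots,w_t$. We record three consequences.

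(a) If $w_0=2\sigma e_0$ with $\sigma=\pm1$, then $u_0=(z_0-2\sigma)e_0\in W$. Hence $z_0=\sigma$.

(b) If $t\ge1$ and $w_t=(0,s)$ with $s\in\{-1,0,1\}^p\setminus\{0\}$, then $u_t=(z_t-z_{t-1},-s)\in W$. Hence $z_t=z_{t-1}$.

(c) If $w_t^{(0)}=0$ for all $t\ge1$, then $x^{(0)}_{t+1}=z_t$. Hence (4) gives $\sum_{t\le T-2}z_t^2\le\Gamma\|\mathbf w\|^2$.

Set $\tau_0=4$, $L_j=\lceil p\Gamma\tau_{j-1}/\eta_j^2\rceil$ and $\tau_j=\tau_{j-1}+L_j$. Since $\Gamma\ge2$, we have $\tau_j\le2p\Gamma\tau_{j-1}/\eta_j^2$. Thus (5) gives $\sum_jL_j\le T-4$.

Draw $\sigma\in\{\pm1\}$ and $\ell_j\in\{1,\dots,L_j\}$ uniformly and independently. Given $s=(s_1,\dots,s_m)\in([-1,1]^p)^m$, let $w_0=2\sigma e_0$. Then apply $(0,s_1)$ for $\ell_1$ steps, $(0,s_2)$ for $\ell_2$ steps, and so on, with zero disturbance after block $m$. Define
$$f(s)=\mathbb E\,[\sigma z_{\ell_1+\dots+\ell_m}].$$
For fixed block lengths, $z_{\ell_1+\dots+\ell_m}$ has degree at most $d$ in $(\sigma,s)$. Only its monomials that are odd in $\sigma$ contribute to $f$, so $\deg f\le d-1$.

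Now let $s$ have entries in $\{-1,0,1\}$. If every $s_j$ is nonzero, then (a) and (b) give $f(s)=1$. Otherwise, let $j$ be the last index with $s_j=0$. By (b), $z$ does not change during blocks $j+1,\dots,m$.

Condition on $\sigma,\ell_1,\dots,\ell_{j-1}$, and consider the trajectory on which all disturbances after block $j-1$ vanish. Its disturbance energy is at most $p\tau_{j-1}$. By causality, $z_{\ell_1+\dots+\ell_j}$ is the value of $z$ on this trajectory at a uniformly random one of $L_j$ times. By (c), its conditional second moment is at most $\Gamma p\tau_{j-1}/L_j\le\eta_j^2$. Hence $|f(s)|\le\eta_j$.

Finally, average $f$ over all sign changes of its $mp$ arguments. This preserves the two properties and leaves only monomials in which all exponents are even. Replacing each positive exponent by one gives $g$. The values on the Boolean cube are unchanged, and the degree is at least halved. ∎

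### 3.2 The Safe Polynomial Controller

Whenever $w_t$ lies in the interior of $W_t$, a safe linear policy has unused capacity. Our controller uses it to erase old disturbances from its memory and to enter their present effect as a new disturbance. The erasure follows a schedule whose phases are indexed by the age $\ell$ of the old disturbance.

A *schedule* consists of positive integers $N_0,\dots,N_J$ with $N_j\ge2N_{j-1}$, and polynomials $F^j_\ell(\beta_1,\dots,\beta_\ell)$ of degree at most $D_j$, for $1\le j\le J$ and $\ell\ge0$. We require that $F^j_0=1$, that $F^j_\ell=F^j_{\ell-1}$ unless $N_{j-1}<\ell\le N_j$, and that
$$0\le F^j_\ell\le1,\qquad|F^j_\ell-F^j_{\ell-1}|\le\frac{1-\beta_\ell}{N_{j-1}}\qquad\text{on }[0,1]^\ell.\tag{6}$$
For $0\le j\le J$, we write $G^j_\ell=\prod_{i>j}F^i_\ell$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and consider a schedule with $N_0\ge4\kappa^2$. Suppose that integers $M_j\ge N_j$ and a number $\Lambda\ge1$ satisfy*
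$$G^j_\ell(\beta)\le\frac{M_j+\Lambda\sum_{s\le\ell}\beta_s}{\ell}\qquad(0\le j\le J,\ \ 1\le\ell<T,\ \ \beta\in[0,1]^\ell).\tag{7}$$
*Then there is a safe policy of degree at most $1+2p\sum_jD_j$ whose regret is at most*
$$C\Big(\sqrt\Lambda+\sqrt{M_0}+\sum_{j=1}^J\frac{\sqrt{M_j}}{N_{j-1}}\Big)^2,$$
*where $C$ depends only on $p$ and $\kappa$.*

*Proof.* Define $b_t=1-\prod_{i=1}^p(1-w_t^\top S_{t,i}w_t)$. This polynomial has degree at most $2p$, and on $W_t$ it satisfies
$$0\le b_t\le\min\{1,\,p|w_t|^2\},\qquad1-b_t\le1-|w_t|^2\le2(1-|w_t|).\tag{8}$$

*The policy.* Let $v^0_t=w_t$, and define
$$\omega^t_k=\sum_{j=0}^JG^j_{t-k}(b_{k+1},\dots,b_t)\,v^j_k\qquad(k\le t),$$
$$v^j_t=\sum_{k\ge0:\ N_{j-1}<t-k\le N_j}\Phi^x_{t,k}\,(\omega^{t-1}_k-\omega^t_k)\qquad(1\le j\le J).$$
At time $t$, the controller computes $\omega^t_k$ for $k<t$, then the $v^j_t$, and then $\omega^t_t$. It applies $u_t=\sum_{k\le t}\Phi^u_{t,k}\omega^t_k$.

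We have $\omega_k^t=\omega_k^{t-1}$ unless $N_0<t-k\le N_J$. Consequently,
$$\omega^t_t=\sum_{j=0}^Jv_t^j=w_t+\sum_{k<t}\Phi^x_{t,k}(\omega^{t-1}_k-\omega^t_k).$$
Together with (2), this gives by induction
$$(x_t,u_t)=\sum_{k\le t}\Phi_{t,k}\,\omega^t_k.\tag{9}$$

*Degree.* If $\ell=t-k$ lies in $(N_{j-1},N_j]$, then
$$\omega^{t-1}_k-\omega^t_k=(F^j_{\ell-1}-F^j_\ell)\sum_{i<j}\Big(\prod_{i<h<j}F^h_\ell\Big)v^i_k,\tag{10}$$
where the polynomials are evaluated at $b_{k+1},\dots,b_t$. Induction on $j$ gives $\deg v^j_t\le1+2p\sum_{i\le j}D_i$. The factor $G^j_{t-k}$ has degree at most $2p\sum_{i>j}D_i$ in $\mathbf w$, and the degree bound follows.

*Safety.* Equations (3), (6) and (10) imply, for $j\ge1$,
$$|v^j_t|\le\frac{\kappa^2(1-b_t)}{N_{j-1}}\ \max_{t-N_j\le k<t}\ \sum_{i<j}|v^i_k|,\tag{11}$$
where signals at negative times are zero. Moreover,
$$\sum_{j\ge1}\frac{\kappa^2}{N_{j-1}}\le\frac{2\kappa^2}{N_0}\le\frac12.$$
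Suppose that $\sum_j|v^j_k|\le1$ for all $k<t$. Then (8) and (11) give
$$\sum_j|v^j_t|\le|w_t|+\tfrac12(1-b_t)\le1.$$
By induction this holds for all $t$. Hence $\omega^t_k\in W_k$ for all $k\le t$. By (9), $(x_t,u_t)$ is the response of the safe linear policy to an admissible history, so it lies in $Z_t$.

*Regret.* Let $\varepsilon_0=1$ and $\varepsilon_j=2\kappa^2/N_{j-1}$ for $j\ge1$, so that $\sum_{j\ge0}\varepsilon_j\le2$. We claim that
$$|v^j_t|\le\varepsilon_j\mu^j_t,\qquad\text{where }\ \mu^j_t=\max_{t-2N_j\le h\le t}|w_h|.\tag{12}$$
This is clear for $j=0$. For $i<j$ and $t-N_j\le k<t$, we have $\mu^i_k\le\mu^j_t$ because $2N_i\le N_j$. Thus (12) follows from (11) by induction on $j$.

Let $b^*_t=\max_{1\le\ell\le t}\ell^{-1}\sum_{s=t-\ell+1}^tb_s$, with $b^*_0=0$. By (7) and $G^j_\ell\le1$,
$$G^j_{t-k}(b_{k+1},\dots,b_t)\le\min\{1,\Lambda b^*_t\}+\frac{M_j}{\max\{M_j,\,t-k\}}.$$
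If $k-2N_j\le h\le k$, then $t-h\le3\max\{M_j,t-k\}$. Using (12) and $\mu^j_k\le1$, we find that $V_t=\max_{k\le t}|\omega^t_k|$ satisfies
$$V_t\le2\min\{1,\Lambda b^*_t\}+\sum_{j=0}^J\varepsilon_jU^j_t,\qquad U^j_t=\max_{h\le t}\frac{3M_j\,|w_h|}{\max\{3M_j,\,t-h\}}.\tag{13}$$
Write $E=\sum_t|w_t|^2\le\kappa^2\|\mathbf w\|^2$. Bounding the maximum of squares by their sum gives
$$\sum_t(U^j_t)^2\le\Big(1+3M_j+\sum_{r>3M_j}\frac{9M_j^2}{r^2}\Big)E\le7M_jE.$$

For the first term of (13), we use the one-sided Hardy–Littlewood inequality
$$\#\{t:b^*_t>\lambda\}\le\lambda^{-1}\sum_tb_t.$$
To verify it, take the largest $t$ in the set, remove an interval ending at $t$ on which $b$ has average above $\lambda$, and repeat. The removed intervals are disjoint and cover the set. By this inequality and (8),
$$\sum_t\min\{1,\Lambda b^*_t\}^2=\int_0^12\lambda\,\#\{t:b^*_t>\lambda/\Lambda\}\,d\lambda\le2\Lambda pE.$$

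Finally, (3) and (9) bound the cost by $\kappa^3\sum_tV_t^2$. Since $\operatorname{cost}^\star\ge0$, the triangle inequality applied to (13) completes the proof. ∎

Affine schedules already match the lower bound of Lemma 1 at every fixed degree.

**Theorem 3.** *Let $d,p\ge1$ and $m=\lceil d/(2p)\rceil$.*

1. *Under Assumptions 1 and 2, $r_d(T)\le CT^{1/m}$, where $C$ depends only on $p$ and $\kappa$.*
2. *On $\mathcal I_{p,1}$ and on $\mathcal I_{p,2}$,*
$$r_d(T)\ge\frac{T^{1/m}}{8p\,4^{mp}}-2.$$

*In particular, for fixed $d$, $p$ and $\kappa\ge p+2$, the supremum of $r_d(T)$ over all problems satisfying Assumptions 1 and 2 is $\Theta(T^{1/m})$.*

*Proof.* For the first part, let $L=\lceil\max\{4\kappa^2,T^{1/m}\}\rceil$ and $J=m-1$. Set $N_0=L$ and $N_j=2L^j$ for $1\le j\le m$, and define
$$F^j_\ell=1-\frac1{N_j-N_{j-1}}\sum_{N_{j-1}<s\le\min\{\ell,N_j\}}(1-\beta_s).$$
This is a schedule with $D_j=1$.

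We check (7) with $M_j=N_{j+1}$ and $\Lambda=2L$. It is trivial for $\ell\le N_{j+1}$. Otherwise, since $\ell<T\le N_m$, we have $N_i<\ell\le N_{i+1}=LN_i$ for some $i$ with $j<i\le J$. Then $F^i_\ell$ is the average of $\beta$ over $(N_{i-1},N_i]$, so
$$G^j_\ell\le F^i_\ell\le\frac2{N_i}\sum_{s\le\ell}\beta_s\le\frac{2L}\ell\sum_{s\le\ell}\beta_s.$$
Furthermore, $\sqrt{M_1}/N_0=\sqrt2$ and $\sqrt{M_j}/N_{j-1}\le L^{(3-j)/2}$ for $j\ge2$. Lemma 2 gives a safe policy with regret $O(L)$ and degree at most $1+2p(m-1)\le d$.

For the second part, take a safe policy of degree at most $d$ with finite regret, and let $\Gamma$ be its regret plus two. Suppose that (5) holds with all $\eta_j=2^{-mp}$. The polynomial $g$ of Lemma 1 has degree less than its number $mp$ of variables, so
$$\sum_{y\in\{0,1\}^{mp}}(-1)^{\|y\|_1}g(y)=0.$$
The points at which every $y_j$ is nonzero contribute exactly $(-1)^m$. There are fewer than $2^{mp}$ other points, and each contributes at most $2^{-mp}$ in absolute value. This is a contradiction. Hence $T<4(2p\Gamma4^{mp})^m$, which gives the claim. ∎

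The upper bound has no further dependence on the dimensions or on the matrices $A_t$ and $B_t$. For polytopic problems satisfying Assumption 2, any feasible point of the SDP of Martin et al. (2022) can serve as $\Phi$.

### 3.3 Attaining Horizon-Independent Regret

The schedule above gives bounded regret once the degree is of order $\log T$. In effect, it computes the exact AND of about $\log T$ variables, one for each time scale. An approximate AND is enough, provided that its error decays exponentially with the number of consecutive quiet time scales.

**Lemma 4.** *For every $n\ge1$, there is a multilinear polynomial $P:[0,1]^n\to[0,1]$ of degree $O(\sqrt n\log(2n))$ such that $P(\mathbf 1)=1$ and*
$$P(y)\le2^{-h}+\sum_{i=1}^h2^{i-h}y_i\qquad(0\le h\le n,\ \ y\in[0,1]^n).\tag{14}$$

*Proof.* For each $k\in\{1,2,4,\dots\}$ with $k\le n$, consider the $n_k=\lfloor n/k\rfloor$ variables $y_k,y_{2k},\dots$. We construct a polynomial $P_k$ in these variables, of degree $O(\sqrt n)$, that equals one at $\mathbf 1$ and lies in $[0,4^{-k}]$ at all other Boolean points.

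If $n_k\le k$, take the product of the variables, whose degree is $n_k\le\sqrt n$. Otherwise, the Fact provides a polynomial $R$ within $2^{-k-1}$ of $\mathrm{AND}_{n_k}$, of degree at most $C_0\sqrt{2n}$. Take $P_k=(R/R(\mathbf 1))^2$.

Let $P$ be the multilinear polynomial that agrees with $\prod_kP_k$ on $\{0,1\}^n$. A multilinear function on a cube attains its extrema at vertices. It therefore suffices to check the claims for Boolean $y$, where $0\le P\le1$ is clear.

Let $i$ be the last index in $\{1,\dots,h\}$ with $y_i=1$, or $i=0$ if there is none. The right side of (14) is at least $2^{i-h}$, so the case $i=h$ is trivial. If $i<h$, choose the power of two $k$ with $k\le h-i<2k$. The indices $i+1,\dots,h$ include a multiple of $k$, and $y$ vanishes there. Hence $P(y)\le4^{-k}\le2^{i-h}$. ∎

**Theorem 5.**

1. *Under Assumptions 1 and 2, there is a safe policy with regret at most $C$ and degree at most $C\sqrt{\log T}\,\log\log T$, where $C$ depends only on $p$ and $\kappa$.*
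2. *For every $\gamma\ge0$, there are $c_\gamma>0$ and $T_\gamma$ with the following property. For $T\ge T_\gamma$, every safe polynomial policy for $\mathcal I_{1,1}$ or $\mathcal I_{1,2}$ with regret at most $\gamma$ has degree at least $c_\gamma\sqrt{\log T\,\log\log T}$.*

*Proof. Upper bound.* Let $a_0=\lceil\log(4\kappa^2)\rceil\ge2$, $a_j=\lfloor3a_{j-1}/2\rfloor$ and $N_j=2^{a_j}$. These integers satisfy $a_j\ge4a_{j-1}/3$. Let $J$ be the first index with $N_J\ge T$. For $r>a_0$, define
$$y_r(\ell)=1-2^{1-r}\sum_{2^{r-1}<s\le\min\{\ell,2^r\}}(1-\beta_s)\in[0,1].$$
Let $F^j_\ell$ be the polynomial of Lemma 4 with $n=a_j-a_{j-1}$, evaluated at $y_{a_{j-1}+1}(\ell),\dots,y_{a_j}(\ell)$.

A multilinear map from the unit cube to $[0,1]$ has partial derivatives in $[-1,1]$. At a step $\ell\in(N_{j-1},N_j]$, only one argument of $F^j_\ell$ changes, and it changes by at most $(1-\beta_\ell)/N_{j-1}$. Thus (6) holds, and we have a schedule with $D_j=O(\sqrt{a_j}\log a_j)$.

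We now verify (7). Write $\Sigma(N)=\sum_{s\le N}\beta_s$. For $\ell\ge2^r$, the number $y_r(\ell)$ is the average of $\beta$ over $(2^{r-1},2^r]$. Hence, for $a_{i-1}\le r\le a_i$ and $\ell\ge2^r$, inequality (14) gives
$$2^rF^i_\ell\le N_{i-1}+2\big(\Sigma(2^r)-\Sigma(N_{i-1})\big).$$
Fix $j<i$ and let $\Pi=\prod_{j<h<i}F^h_\ell\in[0,1]$. If $N_{i-1}\Pi\le N_j+2\Sigma(N_{i-1})$, then the last display implies
$$2^r\,\Pi\,F^i_\ell\le N_j+2\Sigma(2^r).$$
The hypothesis holds for $i=j+1$, and the conclusion with $r=a_i$ is the hypothesis for $i+1$. By induction,
$$2^rG^j_\ell\le N_j+2\Sigma(2^r)\qquad(a_j\le r\le a_J,\ \ \ell\ge2^r).$$
Taking $r=\lfloor\log\ell\rfloor$ proves (7) with $M_j=2N_j$ and $\Lambda=4$ for $N_j\le\ell<T$. For $\ell<N_j$, it is trivial.

The terms $\sqrt{M_j}/N_{j-1}\le\sqrt2\cdot2^{-a_{j-1}/4}$ have a bounded sum, so Lemma 2 gives bounded regret. If $J\ge1$, then $a_J\le\frac32\log T$. Since the $a_j$ grow geometrically, $\sum_jD_j=O(\sqrt{\log T}\,\log\log T)$.

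*Lower bound.* Consider a safe policy of degree at most $d$ and regret at most $\gamma$. Let $\Gamma=\gamma+2$ and $H=\log T/(8+\log\Gamma)$, and assume $H\ge4$. Let $K$ be the largest integer with $K4^K\le H$. For $1\le i\le K$, set $k_i=2^i$ and $n_i=4^K/k_i\ge k_i$.

We apply Lemma 1 with $p=1$ and $m=\sum_in_i$. Divide the indices into consecutive groups of sizes $n_1,\dots,n_K$, and let $\eta_j=2^{-3k_i}$ in group $i$. Condition (5) holds because
$$2+\sum_in_i(1+\log\Gamma+6k_i)\le K4^K(8+\log\Gamma)\le\log T.$$
Let $g$ be the resulting polynomial.

By the Fact, every polynomial $R$ on $\{0,1\}^{n_i}$ of degree less than $c_02^K$ satisfies
$$|R(\mathbf 1)|\le2^{k_i}\max_{y\ne\mathbf 1}|R(y)|,$$
since otherwise $R/R(\mathbf 1)$ would be within $2^{-k_i}$ of $\mathrm{AND}_{n_i}$. The Hahn–Banach theorem therefore gives a function $\psi_i$ on $\{0,1\}^{n_i}$ that is orthogonal to all these polynomials and satisfies
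$$\psi_i(\mathbf 1)=1,\qquad\sum_{y\ne\mathbf 1}|\psi_i(y)|\le2^{k_i}.$$
A monomial of degree less than $c_0K2^K$ has degree less than $c_02^K$ in some group. It is thus orthogonal to $\psi=\psi_1\otimes\dots\otimes\psi_K$.

On the other hand, sort the points $y\ne\mathbf 1$ by the last group that contains a zero. Since $\prod_{h<i}(1+2^{k_h})=(2^{k_i}-1)/3$, we obtain
$$\sum_y\psi(y)g(y)\ge1-\sum_{i=1}^K2^{-3k_i}\,2^{k_i}\prod_{h<i}(1+2^{k_h})\ge1-\sum_{i\ge1}2^{-k_i}>0.$$
Hence $(d-1)/2\ge\deg g\ge c_0K2^K$. Maximality of $K$ gives $H<8K4^K\le2^{5K}$, so $H\log H\le40K^24^K$. We conclude that $d\ge c_0\sqrt{H\log H/10}$, which proves the claim. ∎

## 4. Analytical Results for a Two-State System

We now study $\mathcal I_{1,1}$, which is an instance of the polytopic problem of Martin et al. (2022). It reads
$$x_{t+1}=x_t+u_t+w_{t+1},\qquad\|u_t\|_1\le1,\qquad|x_t^{(1)}|\le1,\qquad\|x_t\|_1\le2,$$
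with $\|w_t\|_1\le1$ for $t\ge1$ and $\frac12|x_0^{(0)}|+|x_0^{(1)}|\le1$. For linear policies, neither foresight nor a small amount of slack removes the loss.

**Proposition 6.** *Consider $\mathcal I_{1,1}$, and let $\mathbf w^\circ=(2e_0,0,\dots,0)$.*

1. *Every safe linear map $\mathbf w\mapsto\mathbf u$, causal or not, has cost at least $T$ at $\mathbf w^\circ$, and hence regret at least $T/4-2$. If each $Z_t$ is enlarged to $(1+\varepsilon)Z_t$ with $\varepsilon>0$, the cost is still at least $\frac14\min\{T,\lfloor1/(2\varepsilon)\rfloor\}$.*
2. *Let $u^{(1)}=-x^{(1)}$, and let $u^{(0)}$ be $-x^{(0)}$ saturated at magnitude $1-|x^{(1)}|$. This static feedback is safe and has cost at most $12\|\mathbf w\|^2$ on $\mathbb W$.*

*Proof.* For the first part, allow any $\varepsilon\ge0$ and consider $\mathbf w^\pm=(2e_0,\pm e_1,\dots,\pm e_1)$. On either sequence, $|x^{(1)}_t|\le1+\varepsilon$ requires
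$$\sum_{s<t}|u^{(1)}_s|\ge t-1-\varepsilon.$$
The input constraint then leaves $\sum_{s<t}|u^{(0)}_s|\le1+\varepsilon(t+1)$, so $x^{(0)}_t\ge1-\varepsilon(t+1)$. By linearity, the same bound holds at $\mathbf w^\circ=(\mathbf w^++\mathbf w^-)/2$. Summing squares gives both cost bounds, and (4) gives the regret bound.

For the second part, let $x_t\in X$. Then $u_t\in W$, $\|u_t\|\le\|x_t\|$, and $x_t+u_t=z_te_0$ with
$$|z_t|=\max\{0,\|x_t\|_1-1\}\le1.$$
Hence $x_{t+1}\in X$. Since $\|x_t\|_1\le1+\|w_t\|_1$, we also have $|z_t|\le\sqrt2\|w_t\|$. Thus $\|\mathbf x\|\le(1+\sqrt2)\|\mathbf w\|$, and the cost is at most $2(1+\sqrt2)^2\|\mathbf w\|^2\le12\|\mathbf w\|^2$. ∎

The safety-aware clairvoyant benchmarks of Martin et al. (2022, Section 3.3) are safe linear maps. They therefore pay at least $T$ at $\mathbf w^\circ$, where a causal safe controller pays at most $48$.

Because $W$ is described by two quadratic inequalities, the two parts of Theorem 3 need not match on this instance. A dedicated construction shows that the lower bound gives the correct rate.

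**Theorem 7.** *On $\mathcal I_{1,1}$, for every $d\ge1$ and $m=\lceil d/2\rceil$,*
$$\frac{T^{1/m}}{8\cdot4^m}-2\ \le\ r_d(T)\ \le\ C\,T^{1/m},$$
*where $C$ is an absolute constant.*

*Proof.* The lower bound is Theorem 3 with $p=1$. For the upper bound, write $w=(\alpha,\theta)\in W$ and $\rho=1-|\theta|$, so that $|\alpha|\le\rho$. Define
$$\varphi(\alpha,\theta)=\tfrac12\alpha(3+\theta^2-\alpha^2),\qquad h(z,w)=\theta^2z+\varphi(\alpha,\theta).$$
Direct calculation gives $\varphi(\pm\rho,\theta)=\pm(1-\theta^2)$ and $0\le\partial_\alpha\varphi\le2$ on $W$. For $|z|\le1$, it follows that
$$|h(z,w)|\le\min\{1,3\|w\|\},\qquad2(\alpha-\rho)\le h(z,w)-z\le2(\alpha+\rho).\tag{15}$$

Let $L=\lceil T^{1/m}\rceil\ge2$. Divide time into consecutive phases $j=0,\dots,m$ of lengths $L^j$, truncated at the horizon. The policy is $u_t=z_te_0-x_t$, with $z_0=w_0^{(0)}/2$. Let $\zeta_j$ denote the value of $z$ at the end of a complete phase $j$. During phase $j\in\{1,\dots,m-1\}$, set
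$$z_t=z_{t-1}+L^{-j}\big(h(\zeta_{j-1},w_t)-\zeta_{j-1}\big).$$
During phase $m$, keep $z_t=\zeta_{m-1}$. By induction, $z_t$ has degree at most $2j+1$ in phase $j<m$. The policy thus has degree at most $2m-1\le d$.

In phase $j\in\{1,\dots,m-1\}$, the value $z_t$ is an average of $L^j$ numbers. Each elapsed step $s$ of the phase contributes $h(\zeta_{j-1},w_s)$, and each remaining step contributes $\zeta_{j-1}$. Hence $|z_t|\le1$ throughout, and $x_t\in X$. The input $u_0$ is that of the safe linear policy of Section 3.1. For $t\ge1$, (15) and $L\ge2$ give $|z_t-z_{t-1}-\alpha_t|\le\rho_t$, so
$$u_t=(z_t-z_{t-1}-\alpha_t,\,-\theta_t)\in W.$$
The policy is therefore safe.

Let $E_j$ be the disturbance energy in phase $j$. By convexity and (15), we have $\zeta_j^2\le9E_j/L^j$ for $j<m$, and
$$z_t^2\le\zeta_{j-1}^2+9E_j/L^j$$
throughout each phase $j\ge1$. Summing gives $\|\mathbf z\|^2\le9(L+1)\|\mathbf w\|^2$. Since $\|\mathbf x\|\le\|\mathbf z\|+\|\mathbf w\|$ and $\|\mathbf u\|\le\|\mathbf z\|+\|\mathbf x\|$, the cost is $O(L)\|\mathbf w\|^2$. ∎

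**Table 1.** Least regret of a safe policy on $\mathcal I_{1,1}$ as $T\to\infty$.

| Policy class | Regret |
|---|---|
| Linear, affine or quadratic | $\Theta(T)$ |
| Degree 3 or 4 | $\Theta(T^{1/2})$ |
| Any fixed degree $d$ | $\Theta(T^{1/\lceil d/2\rceil})$ |
| Degree $o(\sqrt{\log T\,\log\log T})$ | tends to infinity |
| Degree $C\sqrt{\log T}\,\log\log T$, with $C$ large enough | $O(1)$ |
| Unrestricted | at most $12$ |

## 5. Conclusion

We have shown that hard constraints can force every linear policy to incur regret proportional to the horizon. Under Assumption 2, however, the existence of a safe linear policy already guarantees a safe nonlinear policy with bounded regret. We have determined the worst-case rate for every fixed polynomial degree, and no fixed degree removes the dependence on the horizon.

Our bounds on the degree needed for bounded regret differ by a factor of order $\sqrt{\log\log T}$, which we have not closed. The lower bounds for nonlinear policies use constraints without slack, and the upper bounds use stagewise constraints and symmetric disturbance sets. Natural next steps are to find the joint dependence on degree and slack, and to treat constraints that couple different times.
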